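\documentclass[10pt,reqno]{amsart}

\usepackage{amsmath,amssymb,mathtools}
\usepackage{microtype}
\usepackage[hidelinks]{hyperref}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{remark}
\newtheorem{remark}[theorem]{Remark}
\numberwithin{equation}{section}

\newcommand{\C}{\mathbb C}
\newcommand{\Q}{\mathbb Q}
\newcommand{\Z}{\mathbb Z}
\newcommand{\F}{\mathbb F}
\newcommand{\OK}{\mathcal O_K}
\newcommand{\LL}{\mathcal L}
\newcommand{\norm}[1]{\left\lVert #1\right\rVert}
\DeclareMathOperator{\dv}{div}
\DeclareMathOperator{\lcm}{lcm}

\title[Full-spark Gabor windows of small height]
{Full-Spark Gabor Windows of Small Height: Sharp Exponents in Almost Every Dimension}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\raggedbottom

\begin{abstract}
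We determine, for almost every dimension $N$, the exponent of the arithmetic
complexity of a full-spark Gabor window on $\Z_N$. Outside a set of $N$ of
density zero, the least height of such a window with entries in the integers
of a fixed abelian number field of degree $D$ is $N^{1/D+o(1)}$, and the least
$M$ for which the entries can be $M$th roots of unity is $N^{1+o(1)}$. In
every dimension, a polynomial-time algorithm gives a full-spark window with
integer entries of size $O(N^{6/5})$, and another whose entries are $M$th
roots of unity with $M=O(N^{6/5})$. The windows are lifts of periodic
sequences attached to elliptic curves over small prime fields. Since a
congruence guarantees full spark, rounding can replace the high-degree
regularization recently used by Li. In every dimension this gives a
full-spark phase-retrieval window of Gaussian integers whose ambiguity margin
is within a factor $O(\sqrt{\log N})$ of the Moyal bound; for almost every
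$N$, its height also has the optimal exponent $1/2$.
\end{abstract}

\maketitle

\section{Introduction}

Fix $N\ge2$ and put $\omega_N=e^{2\pi i/N}$. A window $g\in\C^N$, indexed by
$\Z_N$, generates the Gabor system
\[
 \mathcal G(g)=\{M_\ell T_kg:(k,\ell)\in\Z_N^2\},\qquad
 (M_\ell T_kg)(j)=\omega_N^{\ell j}g(j-k).
\]
We call $g$ \emph{full spark} when any $N$ of these $N^2$ vectors are linearly
independent. Its ambiguity function and ambiguity margin are
\[
 A_g(k,\ell)=\sum_{j\in\Z_N}\overline{g(j)}\,\omega_N^{\ell j}g(j-k),
 \qquad
 \alpha(g)=\min_{k,\ell}\frac{|A_g(k,\ell)|}{\norm g_2^2}.
\]
If $\alpha(g)>0$, then $\mathcal G(g)$ does phase retrieval
\cite[Theorem~2.2]{BF}. The Moyal identity forces
$\alpha(g)\le(N+1)^{-1/2}$ \cite[Lemma~2.5]{Li}.

Generic windows are full spark. This was proved for prime $N$ by Lawrence,
Pfander and Walnut \cite{LPW} and for all $N$ by Malikiosis \cite{Mal}.
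Malikiosis also gave the explicit windows $(\xi^{j^2})_{0\le j<N}$, where
$\xi$ is transcendental or has degree greater than $N(N-1)^2$ over
$\Q(\omega_N)$. For $N>4$ one may take a primitive root of unity of order
$(N-1)^4$ \cite[Corollaries~5.2 and~5.3]{Mal}. Li \cite{Li} recently turned
this into a regularization principle. Adding to an algebraic seed a small
multiple of such a window, with a coefficient of degree greater than $N$,
makes the seed full spark and keeps $47/81$ of its margin. This yields
explicit algebraic full-spark windows with $\alpha(g)\gg N^{-3/2}$ in every
dimension, and better margins in special dimensions.

In these constructions the determinants are nonzero because the entries have
very large degree. We ask how far that cost can be reduced. The degree alone
is not the right measure. A product of $\binom{N^2}{N}$ nonzero polynomials of
degree $N$ cannot vanish on a large integer grid, so \cite{Mal} already
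implies that there are full-spark integer windows with entries of size
$e^{O(N\log N)}$. We know of no earlier subexponential bound.

For a number field $K\subset\C$ and $g\in\OK^N$, define the \emph{height}
\[
 H(g)=\max_{j\in\Z_N}\ \max_{\tau:K\to\C}|\tau(g(j))|.
\]
Let $H_K(N)$ be the least height of a full-spark window in $\OK^N$. Let
$\nu(N)$ be the least $M$ for which some full-spark window has all its entries
among the $M$th roots of unity. Throughout, ``almost all $N$'' means all $N$
outside a set of natural density zero, and $\psi$ is an arbitrary positive
function tending to infinity.

\begin{theorem}[Least height of a full-spark window]\label{thm:height}
Let $K$ be a number field of degree $D$.
\begin{enumerate}
\item For every $N$ and every divisor $m\ge2$ of $N$,
\begin{equation}\label{eq:lower}
 H_K(N)\ge\frac{(N/m)^{1/D}-1}{2mN^{1/m}}.
\end{equation}
For almost all $N$, we have $H_K(N)^D\ge N(\log N)^{-\psi(N)}$.
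\item If $K$ is abelian over $\Q$, then $H_K(N)^D\ll_K N^{6/5}$ for every
$N$, and $H_K(N)^D\le\psi(N)N$ for almost all $N$.
\end{enumerate}
In particular, for almost all $N$,
\[
 H_\Q(N)=N^{1+o(1)},\qquad H_{\Q(i)}(N)=N^{1/2+o(1)}.
\]
\end{theorem}

\begin{theorem}[Least polyphase alphabet]\label{thm:polyphase}
For every $N$ and every divisor $m\ge2$ of $N$,
\[
 \frac N{m-1}\le\nu(N)\ll N^{6/5}.
\]
For almost all $N$, we have $N/\psi(N)\le\nu(N)\le\psi(N)N$.
\end{theorem}

\begin{theorem}[Simultaneous construction]\label{thm:simultaneous}
For every $N\ge2$ there is a full-spark phase-retrieval window
$g\in\Z[i]^N$ with
\[
 \alpha(g)\gg\frac1{\sqrt{N\log N}},\qquad H(g)\ll N^{3/5}\log N.
\]
For almost all $N$, it can be chosen with $H(g)\le\psi(N)N^{1/2}\log N$.
\end{theorem}

Thus, for almost all $N$, one window attains the optimal exponent for both
margin and height. The integer windows of Theorem~\ref{thm:height} and the
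windows of Theorem~\ref{thm:polyphase} are computed deterministically in time
polynomial in $N$. Theorem~\ref{thm:simultaneous} uses random choices.
Corollary~\ref{cor:Li} gives a deterministic version with the margins of
\cite[Theorem~1.1]{Li} and Gaussian-integer entries of $O(\log N)$ bits.

\begin{remark}[The exponent in every dimension]\label{rem:exponent}
The exponent $6/5$ uses a zero-density estimate from the preprint of Chen,
Gupta and Li \cite{CGL}. With Montgomery's classical estimate in its place,
the same proof gives $4/3$. Under the generalized Riemann hypothesis (GRH) it
gives $1+\varepsilon$. The exponent $3/5$ becomes $2/3$ and
$1/2+\varepsilon$, respectively. The statements for almost all $N$ use neither
\cite{CGL} nor GRH. Some implied constants are ineffective, because we use
Siegel's theorem.
\end{remark}

The main step is to construct a full-spark window over a prime field $\F_p$
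with $p$ not much larger than $N$. Every lift of this window to characteristic
zero is again full spark. The Gabor system has $N^2$ vectors, but they involve
$N$th roots of unity and need not be defined over $\F_p$. Only the window must
be, and we show that a curve with about $N$ rational points can be enough.

Several ingredients have close precedents. The Heisenberg symmetry of elliptic
normal curves is classical \cite{Hulek}. Abreu, Balazs, Holighaus, Luef and
Speckbacher \cite{ABHLS} used the zeros of complex theta functions to show
that a sampled and periodized Gaussian is full spark for odd $N$. The same use
of Abel's theorem underlies MDS elliptic codes; see \cite{HR}. Recurrences
such as \eqref{eq:recurrence} come from the theory of elliptic divisibility
and Somos sequences \cite{Ward,Hone}. For unstructured integer matrices with
nonzero maximal minors, Konyagin and Sudakov \cite{KS}, improving on
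\cite{Konyagin}, obtained examples by lifting from $\F_p$ and obstructions by
counting collisions. Our proof of \eqref{eq:lower} is their counting argument,
applied to a matrix extracted from the Gabor system. What we add is the
descent of the window to a field of nearly linear size, the existence of
suitable primes, and the resulting matching bounds.

Section~\ref{sec:elliptic} constructs the finite-field windows and proves the
congruence criterion. Section~\ref{sec:primes} supplies the primes.
Section~\ref{sec:bounds} proves Theorems~\ref{thm:height}
and~\ref{thm:polyphase}. Section~\ref{sec:margin} treats ambiguity margins and
proves Theorem~\ref{thm:simultaneous}.

\section{Elliptic windows and the congruence criterion}\label{sec:elliptic}

Let $p>3$ be a prime not dividing $N$, and let $\mu_N$ be the group of $N$th
roots of unity in $\overline\F_p$. We call $h\in\overline\F_p^{\,N}$ full
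spark if any $N$ of the vectors
\[
 \bigl(\xi^jh(j-k)\bigr)_{j\in\Z_N},\qquad (k,\xi)\in\Z_N\times\mu_N,
\]
are linearly independent over $\overline\F_p$. The standard facts about
elliptic curves used below are in \cite[Chapters~III and~V]{Silverman}.

\begin{proposition}[Elliptic windows]\label{prop:elliptic}
Let $E:y^2=x^3+ax+b$ be an elliptic curve over $\F_p$. Let
$P,Q\in E(\F_p)$, where $Q$ has order $N$ and $NP\notin\langle Q\rangle$.
Suppose that $h:\Z_N\to\F_p^\times$ satisfies
\begin{equation}\label{eq:recurrence}
 h(j+1)h(j-1)=\gamma\,\bigl(x(P+jQ)-x(Q)\bigr)\,h(j)^2\qquad(j\in\Z_N)
\end{equation}
for some constant $\gamma$. Then $h$ is full spark.
\end{proposition}

\begin{proof}
We work over $\overline\F_p$. Let $\pi:E\to E'=E/\langle Q\rangle$ be the
quotient isogeny and $\phi:E'\to E$ its dual. Both are separable of degree $N$
and defined over $\F_p$, and $\pi\phi=[N]$. The group
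$\Gamma=\ker\phi=\pi(E[N])$ is cyclic of order $N$. Choose $S\in E'$ with
$\phi(S)=Q$. Then $NS=\pi(Q)=O$, and $(k,U)\mapsto U-kS$ is a bijection from
$\Z_N\times\Gamma$ onto $E'[N]$. Put
\[
 \Delta_j=\phi^*[-jQ]=\sum_{U\in\Gamma}[U-jS].
\]
The divisor $\Delta_1-\Delta_0$ has degree zero and sum $-NS=O$, so it is the
divisor of a function $f$. For $j\ge0$ set
\[
 f_j(Z)=\prod_{i=0}^{j-1}f(Z+iS),\qquad\text{so that}\qquad
 \dv f_j=\Delta_j-\Delta_0.
\]
The function $f_N$ is constant, and we scale $f$ to make $f_N=1$. Then $f_j$
depends only on $j$ modulo $N$, and
\begin{equation}\label{eq:cocycle}
 f_{j+k}(Z)=f_k(Z)f_j(Z+kS)\qquad(j,k\in\Z_N).
\end{equation}

Since $\dv f$ is invariant under $\Gamma$, there is a character
$\chi:\Gamma\to\mu_N$ with $f(Z+U)=\chi(U)f(Z)$. Hence
$f_j(Z+U)=\chi(U)^jf_j(Z)$. If $\chi^j=1$, then $f_j$ descends to a function
on $E$ with divisor $[-jQ]-[O]$, which forces $N\mid j$. Thus $\chi$ is an
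isomorphism. The $f_j$, $j\in\Z_N$, belong to distinct characters and are
therefore linearly independent.

Choose $R\in E'$ with $\phi(R)=P$. Since $NR=\pi(P)$,
\begin{equation}\label{eq:order}
 NP\notin\langle Q\rangle\quad\Longleftrightarrow\quad N^2R\ne O.
\end{equation}
In particular $R\notin E'[N]$, so the values $h_R(j)=f_j(R)$ are finite and
nonzero. By \eqref{eq:cocycle},
\[
 f_j(R+U-kS)=\frac{\chi(U)^j\,h_R(j-k)}{h_R(-k)}.
\]
Up to nonzero scalars, the Gabor vectors of $h_R$ are thus the vectors
$(f_j(Z))_j$ with $Z\in R+E'[N]$. If $N$ of them were dependent, some nonzero
$F=\sum_jc_jf_j$ would vanish at $N$ distinct points
$R_1,\dots,R_N\in R+E'[N]$. The divisor $\dv F+\Delta_0$ is effective of
degree $N$, so it would equal $\sum_i[R_i]$. Abel's theorem would give
$\sum_iR_i=\sum_{U\in\Gamma}U$, and hence $NR\in E'[N]$. This contradicts
\eqref{eq:order}, so $h_R$ is full spark.

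It remains to compare $h$ with $h_R$. The function $f(Z)/f(Z-S)$ has divisor
$\Delta_1+\Delta_{-1}-2\Delta_0$, so it equals
$\gamma_0\,(x(\phi Z)-x(Q))$ for a constant $\gamma_0\ne0$. As
$h_R(j+1)/h_R(j)=f(R+jS)$, the sequence $h_R$ satisfies
\eqref{eq:recurrence} with the constant $\gamma_0$. Put $u=h/h_R$ and
$\zeta=\gamma/\gamma_0$. Then $u(j+1)/u(j)=\zeta^ju(1)/u(0)$, and periodicity
gives $\zeta\in\mu_N$. It follows that $u(j-k)=c_k\zeta^{-kj}u(j)$ for some
constants $c_k\neq0$, and so
\[
 \xi^jh(j-k)=c_k\,u(j)\,(\xi\zeta^{-k})^j\,h_R(j-k).
\]
Multiplication by $u$ therefore maps the Gabor system of $h_R$ onto that of
$h$, up to order and nonzero scalars.
\end{proof}

A periodic solution of \eqref{eq:recurrence} need not exist over $\F_p$. The
following condition supplies one. Call a prime $p>\max\{N,3\}$
\emph{admissible for $N$} if there is an integer $n$ such that
\begin{equation}\label{eq:admissible}
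 |p+1-n|\le2\sqrt p,\qquad N\gcd(N,p-1)\mid n,
\end{equation}
and some prime factor of $n$ does not divide $N$.

\begin{theorem}[Descent to the prime field]\label{thm:descent}
If $p$ is admissible for $N$, there is a full-spark window
$h\in(\F_p^\times)^N$. It can be found deterministically in time $p^{O(1)}$.
\end{theorem}

\begin{proof}
For a prime $p>3$, every integer $n$ with $|p+1-n|\le2\sqrt p$ is the order of
a \emph{cyclic} group $E(\F_p)$ for some elliptic curve $E/\F_p$
\cite{Ruck,Voloch}. Take such a curve for the $n$ in \eqref{eq:admissible},
and put $d=\gcd(N,p-1)$. Let $Q\in E(\F_p)$ have order $N$. Since $dN\mid n$,
we have $Q\in dE(\F_p)$. Define $E'$, $\phi$, $\Gamma$, $f$ and $\chi$ as in
the preceding proof. The divisor of $f$ and the character $\chi$ do not depend
on the choice of $S$.

Let $\sigma$ be the Frobenius map, and let $f^\sigma$ be the function with
$\sigma(f(Z))=f^\sigma(\sigma Z)$. The divisor of $f$ is defined over $\F_p$,
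so $f^\sigma=\zeta f$ for a constant $\zeta$. Consequently
$\chi(\sigma U)=\sigma(\chi(U))$, and
\[
 \#\bigl(\Gamma\cap E'(\F_p)\bigr)=\#(\mu_N\cap\F_p)=d.
\]
Isogenous curves have equally many rational points, so $\phi(E'(\F_p))$ has
index $d$ in $E(\F_p)$. It therefore contains $Q$, and we may choose
$S\in E'(\F_p)$.

Make this choice and normalize $f$ by $f_N=1$. Then
$f_j^\sigma=\zeta^jf_j$, and the case $j=N$ gives $\zeta\in\mu_N$. Take
$U\in\Gamma$ with $\chi(U)=\zeta^{-1}$. The isogeny $\sigma-1$ is surjective,
so the solutions of
\[
 \sigma R=R+U
\]
form a coset of $E'(\F_p)$. This group has order $n$, which has a prime factor
not dividing $N$, so it is not contained in $E'[N^2]$. Hence some solution
satisfies $N^2R\ne O$. For this $R$,
\[
 \sigma(h_R(j))=\zeta^jf_j(R+U)=h_R(j),
\]
so $h_R\in(\F_p^\times)^N$. The point $P=\phi(R)$ is rational, and
$NP\notin\langle Q\rangle$ by \eqref{eq:order}. Thus $E$, $P$, $Q$ and $h_R$
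satisfy the hypotheses of Proposition~\ref{prop:elliptic}, with $h_R(0)=1$ and
$\gamma=\gamma_0\in\F_p^\times$.

To find such data, run through the $p^{O(1)}$ tuples
$(a,b,P,Q,\gamma,h(1))$ with $h(0)=1$. For each, test the conditions on $P$
and $Q$, and test whether \eqref{eq:recurrence} produces an $N$-periodic
sequence. By Proposition~\ref{prop:elliptic}, no determinant has to be
checked.
\end{proof}

\begin{proposition}[Congruence criterion]\label{prop:congruence}
Let $h\in\F_p^N$ be full spark, let $K\subset\C$ be a number field, and let
$\mathfrak p$ be a prime ideal of $\OK$ above $p$. Every $g\in\OK^N$ with
$g\equiv h\pmod{\mathfrak p}$ is full spark.
\end{proposition}

\begin{proof}
Choose a prime of $K(\omega_N)$ above $\mathfrak p$. Since $p\nmid N$,
reduction modulo this prime maps the complex $N$th roots of unity bijectively
onto $\mu_N$. Each maximal determinant of $\mathcal G(g)$ therefore reduces to
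a maximal Gabor determinant of $h$, which is nonzero.
\end{proof}

\begin{remark}[Two examples]
For $N=7$, take $p=11$, the curve $y^2=x^3+x+1$, and the points $Q=(0,1)$ and
$P=(2,0)$, of orders $7$ and $2$. The values $x(P+jQ)$ are
$2,1,4,8,8,4,1$, and $h=(1,5,-1,-1,-1,-1,5)$ solves \eqref{eq:recurrence} with
$\gamma=7$. Lifting $-2h$ shows that
\[
 (-2,1,2,2,2,2,1)
\]
is a full-spark window in $\C^7$. For $N=1024$, the prime $6143$ is
admissible with $n=6144$, so $H_\Q(1024)\le3071$ and $\nu(1024)\le6142$. In
this dimension the regularizer of \cite[Remark~2.2]{Li} has degree greater
than $10^9$.
\end{remark}

\section{Small admissible primes}\label{sec:primes}

Fix an even integer $w\ge2$. Let $p_w(N)$ be the least prime congruent to $1$
modulo $w$ that is admissible for $N$. Let $r(N)$ be the least prime not
dividing $N$. Chebyshev's estimate gives $r(N)\ll\log N$. Also
$r(N)\le\psi(N)$ for almost all $N$, since $r(N)>y$ forces $N$ to be divisible
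by every prime up to $y$.

\begin{proposition}[Size of admissible primes]\label{prop:primes}
For every $N\ge2$, the prime $p_w(N)$ exists and $p_w(N)\ll_wN^{6/5}$. For
almost all $N$,
\begin{equation}\label{eq:almost-all-primes}
 p_w(N)\le(1+o(1))\,\lcm(w,r(N))\,N.
\end{equation}
Under GRH, $p_w(N)\ll_{w,\varepsilon}N^{1+\varepsilon}$ for every $N$ and
every $\varepsilon>0$.
\end{proposition}

We need a prime within distance about $\sqrt n$ of a multiple $n$ of $N$. It
is not known that every interval of this length contains a prime, so we
average over the multiple. The method is modeled on work on large gaps between
primes; compare \cite{HB}.

\subsection{Primes near multiples}

Let $\mathcal N(\sigma,T,\chi)$ count the zeros of $L(s,\chi)$ with
$\operatorname{Re}s\ge\sigma$ and $|\operatorname{Im}s|\le T$. For $A\ge2$,
consider the estimate
\begin{equation}\label{eq:density}
 \sum_{\chi\bmod q}\mathcal N(\sigma,T,\chi)
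 \ll(qT)^{A(1-\sigma)}(\log qT)^{14}
 \qquad(\tfrac12\le\sigma\le1,\ T\ge2).
\end{equation}
Montgomery \cite[Theorem~12.1]{Mont} proved this with $A$ replaced by
$3/(2-\sigma)$ for $\sigma\le4/5$ and by $2/\sigma$ for $\sigma\ge4/5$. Hence
\eqref{eq:density} holds with $A=5/2$. Chen, Gupta and Li \cite{CGL} bound the
left side by $O_\varepsilon((qT)^{7(1-\sigma)/3+\varepsilon})$. Using their
bound for $\sigma\le6/7$ and Montgomery's for $\sigma\ge6/7$, we obtain
\eqref{eq:density} for every $A>7/3$. Under GRH it holds with $A=2$.

Let $x$ be large and write $\LL=\log x$. For an integer $n\in(x,2x]$, put
\[
 I_n=\bigl(n,\ n(1+x^{-1/2})\bigr].
\]
Call $n$ \emph{regular} if, for all $q\le\LL^{10}$ and all $a$ coprime to $q$,
\begin{equation}\label{eq:regular}
 \biggl|\sum_{\substack{m\in I_n\\ m\equiv a\ (\mathrm{mod}\ q)}}\Lambda(m)
 -\frac{|I_n|}{\varphi(q)}\biggr|\le\frac{\sqrt x}{\LL^{10}}.
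\end{equation}
Here $\Lambda$ is the von Mangoldt function and $|I_n|$ is the length of
$I_n$.

\begin{lemma}[Most multiples are regular]\label{lem:regular}
Fix an integer $k\ge2$, and assume \eqref{eq:density} for some
$A<4k/(2k-1)$. Let $L$ be a positive integer such that
$Y=x/L\ge x^{1/(2k)}\LL^{-2}$. Then $cL$ is regular for all but
$O(Y\LL^{-2})$ integers $c\in(Y,2Y]$, uniformly in $L$.
\end{lemma}

\begin{proof}
For a character $\chi$ of modulus at most $\LL^{10}$, put
\[
 \mathcal E_c(\chi)=\sum_{m\in I_{cL}}\Lambda(m)\chi(m)
 -\mathbf 1_{\chi\text{ principal}}\,|I_{cL}|.
\]
There are at most $\LL^{20}$ such characters. By orthogonality and Markov's
inequality, it suffices to prove that each of them satisfies
\begin{equation}\label{eq:goal}
 \sum_{Y<c\le2Y}|\mathcal E_c(\chi)|\ll Y\sqrt x\,\LL^{-32}.
\end{equation}

Put $\delta=x^{-1/2}$ and $T=\sqrt x\,\LL^{34}$. The truncated explicit
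formula \cite[Chapter~5]{IK} gives
\[
 \mathcal E_c(\chi)=-\sum_\rho(cL)^\rho\int_1^{1+\delta}t^{\rho-1}\,dt
 +O(\sqrt x\,\LL^{-32}),
\]
where $\rho$ runs over the zeros with $0<\beta=\operatorname{Re}\rho<1$ and
$|\operatorname{Im}\rho|\le T$. The integral has modulus at most $\delta$.
Choose unimodular $\epsilon_c$ with
$\epsilon_c\mathcal E_c(\chi)=|\mathcal E_c(\chi)|$, and set
$F(s)=\sum_c\epsilon_c(c/Y)^s$. Then
\begin{equation}\label{eq:zeros}
 \sum_c|\mathcal E_c(\chi)|
 \le\delta\sum_\rho x^\beta|F(\rho)|+O(Y\sqrt x\,\LL^{-32}).
\end{equation}

The Dirichlet polynomial $F^k$ has the form
$\sum_{Y^k<m\le(2Y)^k}a_m(m/Y^k)^s$, where $|a_m|$ is at most the $k$-fold
divisor function. Thus $\sum|a_m|^2\ll Y^k\LL^{O(1)}$. The zeros split into
$O(\LL)$ sets whose ordinates are $1$-separated. Remove the bounded monotone
factor $(m/Y^k)^\beta$ by partial summation, and apply the discrete mean value
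theorem \cite[Theorem~9.4]{IK} to each set. This gives
\[
 \sum_\rho|F(\rho)|^{2k}\ll(T+Y^k)\,Y^k\LL^{O(1)}\ll Y^{2k}\LL^{O(1)},
\]
where the last step uses $T\le Y^k\LL^{O(1)}$.

Define $\eta>0$ by $1-\eta=\frac A2\bigl(1-\frac1{2k}\bigr)$. For
$\sigma\ge1/2$, H\"older's inequality and \eqref{eq:density} yield
\[
 \sum_{\sigma\le\beta<\sigma+1/\LL}x^\beta|F(\rho)|
 \ll x^\sigma\,\mathcal N(\sigma,T,\chi)^{1-1/(2k)}\,Y\LL^{O(1)}
 \ll Yx^{1-\eta(1-\sigma)}\LL^{O(1)}.
\]
The $O(T\LL)$ zeros with $\beta<1/2$ satisfy the final bound with
$\sigma=1/2$. The Vinogradov--Korobov zero-free region and Siegel's theorem
show that all the zeros in question have $1-\beta\gg\LL^{-3/4}$. Summing over
$O(\LL)$ strips, the first term on the right of \eqref{eq:zeros} is therefore
at most $Y\sqrt x\,\LL^{O(1)}\exp(-c_0\LL^{1/4})$ for some $c_0>0$. This
proves \eqref{eq:goal}.
\end{proof}

\subsection{Controlling the common divisor}

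\begin{lemma}[Regular multiples give admissible primes]\label{lem:sieve}
Let $x$ be sufficiently large in terms of $w$, and let $2\le N\le x$. If
$n\in(x,2x]$ is regular and is a multiple of $\lcm(w,r(N))N$, then $I_n$
contains a prime $p\equiv1\pmod w$ that is admissible for $N$.
\end{lemma}

\begin{proof}
Give weight $\Lambda(m)$ to each $m\in I_n$ with $m\equiv1+w\pmod{w^2}$. Put
$z=\LL^3$, and discard $m$ if $m-1$ has a prime factor $q\le z$ with
$q\nmid w$. All these primes $q$ are odd. For squarefree $e\le z^3$ coprime to
$w$, regularity shows that the $m$ with $e\mid m-1$ have total weight
\[
 \frac{|I_n|}{\varphi(w^2)\varphi(e)}+O(\sqrt x\,\LL^{-10}).
\]
The lower bound linear sieve \cite[Chapter~12]{FI}, with level $z^3$, shows
that the surviving weight is at least
\[
 c_1\frac{|I_n|}{\varphi(w^2)}
 \prod_{q\le z,\ q\nmid w}\Bigl(1-\frac1{q-1}\Bigr)-O(\sqrt x/\LL)
 \gg_w\frac{\sqrt x}{\log\LL},
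\]
where $c_1>0$ is absolute.

Next discard $m$ if $m-1$ is divisible by a prime $q\mid N$ with $q>z$. There
are at most $\LL$ such primes, and each removes weight
$O((\sqrt x/z+1)\LL)$. The total loss is $O(\sqrt x/\LL)$. Proper prime powers
in $I_n$ have total weight $O(\LL^2)$. Hence some prime $p$ survives.

We have $p-1=ws$, where $s\equiv1\pmod w$ and $s$ is coprime to $N$. Thus
$\gcd(N,p-1)$ divides $w$, and $N\gcd(N,p-1)$ divides $n$. The prime $r(N)$
divides $n$ but not $N$. Finally,
$0<p-n\le n/\sqrt x\le\sqrt{2p}$, so $|p+1-n|\le2\sqrt p$.
\end{proof}

\begin{proof}[Proof of Proposition~\ref{prop:primes}]
Put $L=\lcm(w,r(N))N$. For fixed $N$ and large $x$, Lemma~\ref{lem:regular}
with $k=2$ and $A=5/2$ gives a regular multiple of $L$. Hence $p_w(N)$ exists
by Lemma~\ref{lem:sieve}.

For large $N$, take $x=N^{2k/(2k-1)}$. Then $x/L\ge x^{1/(2k)}\LL^{-2}$. If
\eqref{eq:density} holds for some $A<4k/(2k-1)$, the two lemmas give
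\[
 p_w(N)\le3N^{2k/(2k-1)}.
\]
The choice $k=3$ requires $A<12/5$ and gives the exponent $6/5$. The choice
$k=2$ is allowed by $A=5/2$ and gives $4/3$. Under GRH every $k$ is allowed.

For \eqref{eq:almost-all-primes}, let $X$ be large. On $(X,2X]$, the function
$r(N)$ takes $O(\log X)$ values, each of size $O(\log X)$. For each value $r$,
apply Lemma~\ref{lem:regular} with $k=2$, $A=5/2$, $L=\lcm(w,r)$ and $x=LX$.
Altogether at most $O(X/\log X)$ integers $c\in(X,2X]$ are exceptional. For
any other $N\in(X,2X]$, Lemma~\ref{lem:sieve} applies to
$n=\lcm(w,r(N))N$ and gives $p_w(N)\le n(1+X^{-1/2})$.
\end{proof}

\section{Height and alphabet bounds}\label{sec:bounds}

Both lower bounds come from restricting the Gabor system to a subgroup of
$\Z_N$.

\begin{lemma}[Subgroup restriction]\label{lem:subgroup}
Let $g$ be full spark, over $\C$ or over $\overline\F_p$, and let $m\mid N$.
Then any $m$ of the $N$ vectors
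\[
 v_k=\bigl(g(aN/m-k)\bigr)_{a\in\Z_m},\qquad k\in\Z_N,
\]
are linearly independent.
\end{lemma}

\begin{proof}
Suppose that $c\ne0$ and $\sum_ac_av_k(a)=0$ for $m$ values of $k$. If
$m\mid\ell$, then $M_\ell$ does not change the coordinates $aN/m$. The nonzero
functional $y\mapsto\sum_ac_ay(aN/m)$ therefore annihilates $M_\ell T_kg$ for
$m$ values of $k$ and $N/m$ values of $\ell$. This puts $N$ Gabor vectors in a
hyperplane, a contradiction.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:height}]
(1) Let $g\in\OK^N$ be full spark. Put $J=\lceil N^{1/m}\rceil$ and
$B=mN^{1/m}H(g)$. For $c\in\{0,\dots,J-1\}^m$, the algebraic integer
$c\cdot v_k=\sum_ac_av_k(a)$ has all its conjugates bounded by $B$.

Give the $D$-dimensional real space $K\otimes\mathbb R$ the norm
$\max_\tau|\tau(\cdot)|$. Distinct elements of $\OK$ are at distance at least
$1$, because a nonzero algebraic integer has a conjugate of modulus at least
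$1$. Packing balls of radius $1/2$ shows that $c\cdot v_k$ takes at most
$V=(2B+1)^D$ values.

Choose $c$ and $c'$ independently and uniformly. By Cauchy--Schwarz,
$c\cdot v_k=c'\cdot v_k$ with probability at least $1/V$ for each $k$. When
$c\ne c'$, Lemma~\ref{lem:subgroup} allows this equality for at most $m-1$
values of $k$. Taking the expected number of such $k$ gives
\[
 \frac NV\le(m-1)+NJ^{-m}\le m.
\]
Thus $2B+1\ge(N/m)^{1/D}$, which is \eqref{eq:lower}.

Now fix $u>1$. By the sieve of Eratosthenes in its upper bound form
\cite[Chapter~6]{FI} and Mertens' theorem, only $O(X/u)$ integers $N\le X$
have no prime factor in $[\log X,(\log X)^u]$ when $X$ is large. If
$\sqrt X<N\le X$ has such a factor $m$, then $N^{1/m}\le e$, and
\eqref{eq:lower} gives
\[
 H_K(N)^D\gg_D\frac N{m^{D+1}}\ge\frac N{(2\log N)^{u(D+1)}}.
\]
The set on which $H_K(N)^D<N(\log N)^{-\psi(N)}$ therefore has upper density
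$O(1/u)$. Since $u$ is arbitrary, it has density zero.

(2) By the Kronecker--Weber theorem, $K\subset\Q(e^{2\pi i/w})$ for some even
$w$. The prime $p=p_w(N)$ splits completely in $K$. Let $\mathfrak p$ be a
prime above it, so that $\mathfrak p$ has norm $p$. Minkowski's theorem gives
a nonzero $a\in\mathfrak p$ whose conjugates are all $O_K(p^{1/D})$. For any
$\theta\in\OK$, choose $\theta'\in\OK$ at distance $O_K(1)$ from $\theta/a$.
Then $\theta-a\theta'$ is congruent to $\theta$ modulo $\mathfrak p$, and its
conjugates are $O_K(p^{1/D})$.

Use these representatives to lift the window of Theorem~\ref{thm:descent}.
Proposition~\ref{prop:congruence} gives $H_K(N)^D\ll_Kp_w(N)$, and
Proposition~\ref{prop:primes} completes the proof.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:polyphase}]
Suppose that the entries of a full-spark window are $M$th roots of unity. The
ratio $v_k(1)/v_k(0)$ takes at most $M$ values. By Lemma~\ref{lem:subgroup},
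each value occurs for at most $m-1$ indices $k$. Hence $N\le(m-1)M$. Almost
all $N$ have a prime factor at most $\psi(N)$, so both lower bounds follow.

For the upper bounds, let $p=p_2(N)$ and take $h\in(\F_p^\times)^N$ from
Theorem~\ref{thm:descent}. Fix a primitive root $t$ modulo $p$, write
$h(j)=t^{a_j}$, and put
\[
 g(j)=\zeta^{a_j},\qquad\zeta=e^{2\pi i/(p-1)}.
\]
Then $g\equiv h$ modulo the prime ideal $(p,\zeta-t)$ of $\Z[\zeta]$. Thus
$\nu(N)\le p_2(N)-1$, and Proposition~\ref{prop:primes} applies.
\end{proof}

The prime $p_2(N)$ can be found by testing \eqref{eq:admissible} for
successive primes. Together with Theorem~\ref{thm:descent}, this gives the
polynomial-time algorithms stated in the introduction.

\begin{remark}[Size of the prime field]
For almost all odd $N$, \eqref{eq:almost-all-primes} gives
$p_2(N)\le(2+o(1))N$, and hence $H_\Q(N)\le(1+o(1))N$. No other finite-field
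construction can improve this prime by more than a factor $2+o(1)$ when $N$ is
composite. Indeed, let $h\in\F_p^N$ be full spark and let $m\le\sqrt N$ be a
prime factor of $N$. Modulo the span of $m-2$ of the $v_k$, the other
$N-m+2$ vectors are pairwise independent in $\F_p^2$. Therefore
$p\ge N-\sqrt N+1$.
\end{remark}

\section{Consequences for quantitative phase retrieval}\label{sec:margin}

\subsection{Arithmetic regularization}

The congruence criterion supplies a translated lattice all of whose points are
full spark. Rounding to it gives the following counterpart of
\cite[Theorem~2.1]{Li}. The seed need not be algebraic.

\begin{theorem}[Regularization by rounding]\label{thm:rounding}
Let $p\equiv1\pmod4$ be admissible for $N$, and let $b\in\C^N$ be a unit
vector with $\alpha(b)>0$.
\begin{enumerate}
\item If $\lambda\ge8\sqrt{Np}/\alpha(b)$, then deterministic rounding of
$\lambda b$ gives a full-spark $g\in\Z[i]^N$ with
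\[
 \norm{g-\lambda b}_\infty\le\sqrt p,\qquad
 \alpha(g)\ge\tfrac{47}{81}\alpha(b).
\]
\item There is an absolute constant $C$ with the following property. If
$0<\varepsilon\le1$ and
$\lambda\ge C\sqrt{p\log N}/(\varepsilon\alpha(b))$, then there is a
full-spark $g\in\Z[i]^N$ with
\[
 \norm{g-\lambda b}_\infty\le3\sqrt p,\qquad
 \alpha(g)\ge(1-\varepsilon)\alpha(b).
\]
\end{enumerate}
\end{theorem}

\begin{proof}
Write $p=\varpi\overline\varpi$ in $\Z[i]$, and represent the window $h$ of
Theorem~\ref{thm:descent} by integers. By
Proposition~\ref{prop:congruence}, $g$ is full spark whenever
$g(j)\in h(j)+\varpi\Z[i]$ for every $j$. Each of these sets is a square grid
of side $\sqrt p$.

(1) Let $g(j)$ be a grid point nearest to $\lambda b(j)$. Then
$\theta=\norm{g/\lambda-b}_2\le\alpha(b)/8$. As in \cite{Li}, every ambiguity
coefficient changes by at most $2\theta+\theta^2\le\frac{17}{64}\alpha(b)$ on
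passing from $b$ to $g/\lambda$, while
$\norm{g/\lambda}_2^2\le\frac{81}{64}$. This proves (1).

(2) We use a rounding rule of constant variance, known as triangular dither
\cite{Dither}. Write a real number as $n_0+s$, with $n_0\in\Z$ and
$|s|\le1/2$. Round it to $n_0\pm1$ with probabilities
$\frac12(\frac12\pm s)^2$, and to $n_0$ with probability $\frac34-s^2$. The
error has mean $0$, variance $1/4$, and modulus at most $3/2$.

Apply this rule independently to the real and imaginary parts of each
$(\lambda b(j)-h(j))/\varpi$. We obtain a full-spark window $g=\lambda b+e$,
where the $e(j)$ are independent and
\[
 \mathbb E\,e(j)=0,\qquad\mathbb E|e(j)|^2=p/2,\qquad|e(j)|\le3\sqrt p.
\]
Because the variance does not depend on $j$,
\[
 \mathbb E A_g(k,\ell)=\lambda^2A_b(k,\ell)
 +\tfrac12Np\,\mathbf 1_{(k,\ell)=(0,0)}.
\]
The Moyal bound gives $Np\le\varepsilon\lambda^2/2$ when $C$ is large.
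Changing one $e(j)$ changes $A_g(k,\ell)$ by at most
\[
 6\sqrt p\,\bigl(\lambda|b(j-k)|+\lambda|b(j+k)|+6\sqrt p\bigr).
\]
The squares of these bounds sum to $O(p\lambda^2)$. Apply McDiarmid's
inequality \cite{McD} to real and imaginary parts, and take a union bound.
With probability at least $1/2$,
\[
 \max_{k,\ell}|A_g(k,\ell)-\mathbb EA_g(k,\ell)|
 \le C_1\lambda\sqrt{p\log N}\le\tfrac14\varepsilon\alpha(b)\lambda^2,
\]
where $C_1$ is absolute and $C\ge4C_1$. On this event,
$|A_g(k,\ell)|\ge(1-\varepsilon/4)\alpha(b)\lambda^2$ for all $(k,\ell)$, and
$\norm g_2^2\le(1+\varepsilon/2)\lambda^2$. This proves (2).
\end{proof}

\begin{corollary}[Li's margins with Gaussian-integer entries]\label{cor:Li}
For every $N\ge2$, deterministic rounding gives a full-spark phase-retrieval
window $g\in\Z[i]^N$ of height $O(N^{13/5})$ with
$\alpha(g)\ge\frac{47}{162}N^{-3/2}$. If $N\ge25$, $d\mid N$ and
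$d\le\sqrt N$, it gives one of height $O(N^{13/5})$ with
$\alpha(g)\ge\frac{47}{648}dN^{-3/2}$.
\end{corollary}

\begin{proof}
The explicit seeds of \cite[Theorems~3.1 and~3.3]{Li} have margins at least
$\frac12N^{-3/2}$ and $\frac18dN^{-3/2}$, respectively. Normalize them and
apply Theorem~\ref{thm:rounding}(1) with $p=p_4(N)$ and
$\lambda=64N^2\sqrt p$.
\end{proof}

\subsection{A flat seed}

To reduce the height further, we need a seed with a large margin and no large
coordinate. As in \cite{ZW} and \cite[Section~3.2]{Li}, we make the cross
terms between a spike and a spread vector control the ambiguity function. A
one-sided support keeps these terms from cancelling.

\begin{lemma}[Flat seed]\label{lem:seed}
For every $N\ge2$ there is a unit vector $b\in\C^N$ with
$\norm b_\infty\le2N^{-1/2}$ and $\alpha(b)\gg(N\log N)^{-1/2}$.
\end{lemma}

\begin{proof}
Take independent uniform signs $\xi_j$. Put $v(j)=\xi_jN^{-1/2}$ for
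$1\le j<N/2$, and put $v(N/2)=\xi_{N/2}e^{i\pi/4}N^{-1/2}$ if $N$ is even. Let
$v$ vanish elsewhere, and let $\widehat v$ be its unitary Fourier transform.
The quantities $\widehat v(j)$ and $A_v(k,\ell)$, $k\ne0$, have mean zero and
change by at most $4/N$ when one sign changes. By McDiarmid's inequality, the
signs can be chosen so that all of them have modulus at most
$C_2\sqrt{(\log N)/N}$, where $C_2\ge2$ is absolute.

Let $e_0$ be the unit vector supported at $0$, and put
\[
 \eta=\frac1{2C_2\sqrt{\log N}},\qquad u=e_0+\eta v.
\]
For $k\ne0$,
\[
 A_u(k,\ell)=\eta\bigl(v(-k)+\omega_N^{k\ell}\,\overline{v(k)}\bigr)
 +\eta^2A_v(k,\ell).
\]
If $k\ne N/2$, exactly one of $v(k)$ and $v(-k)$ is nonzero, so the bracket
has modulus $N^{-1/2}$. If $k=N/2$, then $\omega_N^{k\ell}=\pm1$ and the
bracket has modulus $\sqrt2N^{-1/2}$. The last term has modulus at most
$\frac12\eta N^{-1/2}$. Moreover $|A_u(0,\ell)|\ge1-\eta^2\ge1/2$ and
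$1\le\norm u_2^2\le2$. Hence $\alpha(u)\ge\eta/(4\sqrt N)$.

Conjugation by the Fourier transform permutes the operators $M_\ell T_k$ up to
phases. Thus $b=\widehat u/\norm u_2$ has the same margin as $u$, and
$\norm b_\infty\le N^{-1/2}+\eta\norm{\widehat v}_\infty\le2N^{-1/2}$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:simultaneous}]
Apply Theorem~\ref{thm:rounding}(2) to the seed of Lemma~\ref{lem:seed}, with
$p=p_4(N)$ and $\varepsilon=1/2$. We may take $\lambda\ll\sqrt{Np}\,\log N$.
The resulting window is full spark, has margin $\gg(N\log N)^{-1/2}$, and
satisfies
\[
 H(g)\le2\lambda N^{-1/2}+3\sqrt p\ll\sqrt p\,\log N.
\]
It does phase retrieval by \cite[Theorem~2.2]{BF}. The two height bounds
follow from Proposition~\ref{prop:primes}.
\end{proof}

\begin{remark}[Scope of the results]
The lower bounds require a suitable divisor of $N$. Inequality
\eqref{eq:lower} gives $H_K(N)\ge N^{1/D-o(1)}$ whenever $N$ has a divisor $m$
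with $m\to\infty$ and $m=N^{o(1)}$. For example, along the powers of two,
\[
 \frac N{(\log N)^2}\ll H_\Q(N)\ll N^{6/5}.
\]
For prime $N$ we have no nontrivial lower bound, and we do not know whether
$H_\Q(N)$ is bounded along the primes. We also make no claim of good
conditioning for individual $N\times N$ Gabor submatrices.
\end{remark}

\section*{Data availability}
This work uses no data.

\end{document}
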